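# Minimax Limits of Uncoupled Regression from Comparison Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In *uncoupled regression from pairwise comparison data*, a learner sees the marginal distributions of the feature and the target, together with pairs of features ordered by their hidden targets. Xu, Honda, Niu and Sugiyama proposed two methods for this problem. Both are biased unless the target is uniform, and an example showed that some bias cannot be avoided. We determine the unavoidable excess squared risk for every continuous target distribution with finite variance, up to a factor of $13/5$. It is given by the squared distance from the quantile function to the affine functions. For symmetric targets, no learner improves the worst-case guarantee of the optimally weighted risk approximation method by more than a factor of $2$, and this factor is best possible. For noise bounded by $\sigma$ and a smooth positive target density, the unavoidable risk is of order $\sigma^4$ times the Fisher information of the density. We also treat rankings of $k$ points, which always identify the regression function exactly when the quantile function is a polynomial of degree less than $k$.

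## 1 Introduction

Sensitive quantities such as income are often released without the identities of the people they belong to. Learning a regression model from features and targets separated in this way is called uncoupled regression [3, 14]. The two marginal distributions do not determine the regression function, so further information is needed.

Xu et al. [15] obtained this information from *pairwise comparison data*, which records which of two random individuals has the larger target. Their *risk approximation* (RA) approach replaces the target by an affine function of its rank. Their *target transformation* (TT) approach learns the expected rank and converts it back to a target value. Both are consistent for uniform targets. For other targets, the error bounds contain terms that do not decrease with the sample size.

To account for these terms, Xu et al. exhibited one target distribution for which the regression function is not identifiable. This leaves open how much of the error is necessary. For a given target distribution, say the Gaussian, a better method might remove all of it. Indeed, RA and TT use winners and losers separately, and discard the record of who was compared with whom.

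In this paper, we show that the discarded information has little worst-case value. Let $F$ be the distribution function of the target $Y$. With the best weights, the limiting worst-case excess risk of RA is

$$\operatorname{Var}(Y)-12\operatorname{Cov}(Y,F(Y))^2 .$$

We prove that every learner suffers at least $5/13$ of this amount, whatever $F$ is. If $F$ is symmetric, every learner suffers at least half of it, and we construct examples showing that one half is the optimal constant.

We then ask whether small noise or longer rankings help. Under bounded noise, we sharpen the bias bound of TT and prove lower bounds that match up to explicit constants. For rankings of $k$ points, we characterize the minimax risk by polynomial approximation of the quantile function. Throughout, the noise distribution may depend on the feature, and our lower bounds use this freedom.

Section 2 reviews earlier work, and Section 3 defines the minimax risk. Sections 4 and 5 give the limits of the RA and TT approaches, Section 6 treats longer rankings, and Section 7 concludes. Finite samples and all remaining proofs are covered in the appendices.

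## 2 Related Work

The closest result is Theorem 3 of Xu et al. [15]. It gives two indistinguishable joint distributions whose target is uniform on $[0,2]\cup[3,4]$, arranged so that every comparison is a fair coin flip. Our pairwise construction builds on that idea. We know of no earlier lower bound for this problem that covers general target distributions or matches an upper bound.

Other work relies on a model or on additional labels. Carpentier and Schlüter [3] and Rigollet and Weed [14] studied uncoupled regression with a monotone regression function. Zhang et al. [17] showed that, under homoscedastic Gaussian noise of fixed variance, comparisons identify the regression function up to an additive constant. Xu, Balakrishnan, Singh and Dubrawski [16] combined ordinal information with labeled examples.

Polynomial approximation usually enters lower bounds through moment matching [11]. Aiyer and Shao [1] use that method for repeated comparisons. In our problem, matching conditional moments only matches the distribution of the feature in each position of a ranking. We must match the joint distribution of all positions.

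The conditional target distributions can be viewed as dice. Hązła et al. [9] used the covariance between a variable and its rank to distinguish uniform from non-uniform random dice. Gavenčiak et al. [8] construct dice with equally likely rankings and review the encoding of dice by words. For longer rankings, we use the recursion behind the nilpotent identities of Mal'cev [12] and Neumann and Taylor [13]. It also underlies Ochsenschläger's theorem on subword counts of Thue–Morse words (see [10]). We apply it to iterated integrals [4] with a continuum of letters, which lets us obtain bounds in $L^2$.

## 3 Problem Settings

We use the data generating process of [15] with the squared loss, and allow rankings of any fixed size.

### 3.1 Uncoupled Regression Problem

The target $Y$ has a known continuous distribution function $F$ and finite variance. Its quantile function $Q$ is strictly increasing. The *rank* $U=F(Y)$ is uniform on $[0,1]$, and $Y=Q(U)$ almost surely.

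We take the feature $X$ to be uniform on $[0,1]$. Every atomless distribution on a Euclidean space is isomorphic to this one up to null sets, so the minimax risks below are the same for all such feature distributions. We write $\|\cdot\|$ for the norm of $L^2[0,1]$.

For a joint distribution $P$, let $h_P(x)=\mathbb E[Y\mid X=x]$ and $R(h)=\mathbb E(h(X)-Y)^2$. The excess risk of $h$ is

$$R(h)-R(h_P)=\|h-h_P\|^2 .$$

For $0<\sigma\le\infty$, let $\mathcal P(F,\sigma)$ consist of the joint distributions with the given marginals that satisfy $|Y-h_P(X)|\le\sigma$ almost surely.

### 3.2 Comparison Data

Draw $k\ge2$ independent copies of $(X,Y)$, sort them by increasing target, and keep only the features $(X^{(1)},\dots,X^{(k)})$. We denote the distribution of this tuple by $C_k(P)$. For $k=2$, it is the pairwise comparison data $(X^-,X^+)$.

The following formula for concomitants of order statistics is standard [5]. Its case $k=2$ is Lemma 1 of [15].

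**Lemma 1.** *Let $\beta_j(u)=k\binom{k-1}{j-1}u^{j-1}(1-u)^{k-j}$. The density of $X^{(j)}$ is $\mathbb E[\beta_j(U)\mid X=x]$. Consequently, $C_k(P)$ determines $\mathbb E[\pi(U)\mid X]$ for every polynomial $\pi$ of degree less than $k$.*

See Appendix B.1 for the proof. In particular, the expected rank $m(x)=\mathbb E[U\mid X=x]$ is identifiable.

### 3.3 Minimax Excess Risk

We give the learner the exact distribution of the data and define

$$\mathcal M_k(F,\sigma)=\inf_A\ \sup_{P\in\mathcal P(F,\sigma)}\|A(C_k(P))-h_P\|^2,\qquad \mathcal M_k(F)=\mathcal M_k(F,\infty).$$

Here $A$ is an arbitrary map into $L^2[0,1]$, which may depend on $F$ and $\sigma$.

A lower bound on $\mathcal M_k$ applies to every randomized learner that uses independent samples of features, targets and rankings, of any sizes. The mean output of such a learner depends on $P$ only through $C_k(P)$. By Jensen's inequality, its expected excess risk is at least the excess risk of that mean.

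We also use the following standard description of the radius of a set in a Hilbert space, proved in Appendix B.2.

**Lemma 2.** *$\mathcal M_k(F,\sigma)$ is the supremum of $\mathbb E\|h_P-\mathbb Eh_P\|^2$ over random $P$ taking finitely many values in $\mathcal P(F,\sigma)$, all with the same $C_k(P)$.*

## 4 Limits of Risk Approximation

In this section, the noise is unrestricted. Define

$$\mathcal E_k(F)=\min_{\deg\pi<k}\|Q-\pi\|^2,$$

and let $\pi^*$ be the minimizer. By Lemma 1, a learner can output $\mathbb E[\pi^*(U)\mid X]$. Jensen's inequality then gives

$$\mathcal M_k(F)\le\mathcal E_k(F).\tag{1}$$

For $k=2$, put $\gamma=\operatorname{Cov}(Y,U)$. Then

$$\pi^*(u)=\mathbb EY+12\gamma\left(u-\tfrac12\right),\qquad \mathcal E_2(F)=\operatorname{Var}(Y)-12\gamma^2 .$$

This learner is the infinite-data limit of RA with weights $w_1=\mathbb EY/2+3\gamma$ and $w_2=\mathbb EY/2-3\gamma$. Taking $X=U$ shows that its worst-case excess risk equals $\mathcal E_2(F)$, and that no other weights do better. Our main theorem bounds what any other method can gain.

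**Theorem 1.** *For every $F$,*

$$\tfrac5{13}\,\mathcal E_2(F)\le\mathcal M_2(F)\le\mathcal E_2(F).$$

*If the target distribution is symmetric about its mean, then $\mathcal M_2(F)\ge\frac12\mathcal E_2(F)$.*

The proof is in Appendix B.4. Thus the uniform distributions are the only targets for which a learner can be consistent under all joint distributions. For a Gaussian target, $\mathcal E_2(F)=(1-3/\pi)\operatorname{Var}(Y)$. RA therefore guarantees a limiting excess risk of at most $4.51\%$ of the variance, and no method can guarantee $2.25\%$.

The lower bound comes from conditional distributions that put equal mass on two mirror-image ranks. For an interval $I\subset[0,1]$ with midpoint $u_I$, define

$$g_I(z)=\tfrac12\Big[Q\big(u_I+z|I|/2\big)+Q\big(u_I-z|I|/2\big)\Big],\qquad 0\le z<1 .$$

**Lemma 3.** *Partition $[0,1]$ into finitely many intervals, on each of which $Q$ varies by at most $2\sigma$. If $Z$ is uniform on $[0,1]$, then*

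$$\mathcal M_2(F,\sigma)\ge\sum_I|I|\operatorname{Var}g_I(Z).$$

See Appendix B.3 for the proof. A fixed partition can miss $Q-\pi^*$ entirely. To prove Theorem 1, we split $[0,1]$ at a random point and compute the average of this bound.

The next theorem shows that neither constant can be improved for symmetric targets.

**Theorem 2.**

*(a) Some symmetric non-uniform $F$ satisfies $\mathcal M_2(F)=\mathcal E_2(F)$.*

*(b) For $0<\eta<1/2$, let $F_\eta$ be uniform on $[-1,\eta-1]\cup[\eta,1-\eta]\cup[2-\eta,2]$. Then*

$$\mathcal E_2(F_\eta)=2\eta-12\eta^2(1-\eta)^2,\qquad \mathcal M_2(F_\eta)\le\frac{\eta}{1-\eta}.$$

*Hence, over symmetric non-uniform targets, the ratio $\mathcal M_2/\mathcal E_2$ has infimum $1/2$ and maximum $1$.*

The proof is in Appendix B.5. The learner in part (b) uses the joint distribution of winners and losers. We obtain it from Lemma 2 and do not give an efficient implementation.

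## 5 Limits of Target Transformation

We now assume $\sigma<\infty$. The infinite-data limit of TT is $h_{\rm TT}(x)=Q(m(x))$. Given $X=x$, both $U\le m(x)$ and $U\ge m(x)$ have positive probability. Since $Q$ is increasing, almost surely

$$|h_{\rm TT}(X)-h_P(X)|\le\sigma,\qquad |Y-h_{\rm TT}(X)|\le2\sigma.\tag{2}$$

Suppose that the target is supported on an interval where its density lies in $[p,\bar p]$, with $0<p<\bar p$. The bias term in Theorem 4 of [15] is $(\bar p\sigma/p)^2$. The following theorem gives the correct dependence on all three parameters.

**Theorem 3.** *Let $\kappa=(\bar p-p)/(\bar p+p)$. For every such $F$ and every $P\in\mathcal P(F,\sigma)$,*

$$\|h_{\rm TT}-h_P\|^2\le\kappa^2\sigma^2 .$$

*Conversely, if $\sigma\le1/(4p)$, some such $F$ satisfies $\mathcal M_2(F,\sigma)\ge\kappa^2\sigma^2/24$.*

The proof is in Appendix B.6. The density in this lower bound oscillates at the scale of the noise. For a fixed smooth density, the risk is much smaller.

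**Theorem 4.** *Suppose that the target is supported on a compact interval $\mathcal Y$, on which it has a positive, continuously differentiable density $f$. Let $\mathcal I(f)=\int_{\mathcal Y}(f')^2/f$. As $\sigma\to0$,*

$$\frac{\mathcal I(f)}{45}\,\sigma^4-o(\sigma^4)\le\mathcal M_2(F,\sigma)\le\frac{\mathcal I(f)}{16}\,\sigma^4+o(\sigma^4).$$

*The upper bound is achieved by the corrected predictor*

$$h_{\rm TT}-\frac{\sigma^2}{4}\,\frac{f'(h_{\rm TT})}{f(h_{\rm TT})}.$$

The proof, in Appendix B.7, also bounds the excess risk of uncorrected TT by $\mathcal I(f)\sigma^4/4+o(\sigma^4)$. TT is therefore optimal in order for each such non-uniform target. Its bias is driven by the conditional variance of $Y$, which pairwise comparisons do not determine.

## 6 Rankings of More Than Two Points

Lemma 3 relies on the fact that two symmetric distributions with a common center beat each other equally often. Rankings of three points reveal which distribution is more spread out, so we need a different construction.

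**Lemma 4.** *For every $k\ge2$, there is $c_k>0$ with the following property. For every $q\in L^2[0,1]$, there are two distributions of $(X,U)$ with uniform marginals that give the same ranking distributions of all sizes up to $k$ and satisfy*

$$\big\|\mathbb E_1[q(U)\mid X=\cdot\,]-\mathbb E_2[q(U)\mid X=\cdot\,]\big\|^2\ge4c_k\min_{\deg\pi<k}\|q-\pi\|^2 .$$

The proof is in Appendix B.8. The construction can be carried out on many disjoint intervals at once, so it also applies under bounded noise. For an interval $J\subset\mathbb R$, let

$$e_k(J)=\min_{\deg\pi<k}\mathbb E\big[(Y-\pi(U))^2\,\mathbf 1\{Y\in J\}\big].$$

Let $\mathcal E_k(F,\sigma)$ be the supremum of $\sum_Je_k(J)$ over finite families of disjoint intervals of length at most $\sigma$.

**Theorem 5.** *For every $k\ge2$, every $F$ and every $0<\sigma<\infty$,*

$$c_k\,\mathcal E_k(F)\le\mathcal M_k(F)\le\mathcal E_k(F),$$

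$$c_k\,\mathcal E_k(F,\sigma)\le\mathcal M_k(F,\sigma)\le5\,\mathcal E_k(F,5\sigma).$$

**Corollary 1.** *Rankings of $k$ points determine $h_P$ throughout $\mathcal P(F,\infty)$ if and only if $Q$ is a polynomial of degree less than $k$. If $Q\in C^k[0,1]$ has a positive derivative and is not such a polynomial, then $\mathcal M_k(F,\sigma)=\Theta(\sigma^{2k})$ as $\sigma\to0$.*

Both statements are proved in Appendix B.9. In particular, no fixed ranking size suffices for a Gaussian target, or for any other unbounded target.

## 7 Conclusions

We determined, up to constant factors, the excess risk that comparison data cannot remove. For symmetric targets, the largest possible improvement over optimally weighted RA is exactly a factor of two. Under bounded noise, TT is optimal in order, both over densities with given upper and lower bounds and for each smooth positive density on a compact interval. Longer rankings replace affine approximation of the quantile function by polynomial approximation.

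Some constants remain open. Without symmetry, we only show that the infimum of $\mathcal M_2/\mathcal E_2$ lies in $[5/13,1/2]$. We have not determined the exact constant in Theorem 4 or the best dependence of $c_k$ on $k$.

## Appendix A: Finite Samples and Linear Models

Here we show that (1) is attainable from samples, and that the lower bounds for unrestricted noise persist for correctly specified linear models.

Write $\pi^*=\sum_{j=1}^k\alpha_j\beta_j$, and let $\mathcal H\subset L^2[0,1]$ be a linear space of dimension $d$. Given $n$ independent rankings, let $\hat h\in\mathcal H$ minimize

$$\|h\|^2-\frac2n\sum_{i=1}^n\sum_{j=1}^k\alpha_j\,h\big(X_i^{(j)}\big).$$

For $k=2$, this is RA with $\lambda=0$ and unlimited unlabeled data.

**Theorem 6.**

*(a) For every $P\in\mathcal P(F,\infty)$,*

$$\mathbb ER(\hat h)-\min_{h\in\mathcal H}R(h)\le\mathcal E_k(F)+\frac{kd}{n}\sum_j\alpha_j^2 .$$

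*(b) Restrict $\mathcal P(F,\infty)$ to distributions whose conditional target law is constant on each of $d$ equal intervals of features. The resulting minimax risk tends to $\mathcal M_k(F)$ as $d\to\infty$.*

*Proof.* (a) Let $\psi=(\psi_1,\dots,\psi_d)$ be an orthonormal basis of $\mathcal H$. The risk difference is the squared distance between the coefficient vectors

$$\frac1n\sum_{i,j}\alpha_j\psi\big(X_i^{(j)}\big)\qquad\text{and}\qquad\mathbb E[Y\psi(X)].$$

By Lemma 1, the first has mean $\mathbb E[\pi^*(U)\psi(X)]$. Bessel's inequality bounds its squared bias by $\mathcal E_k(F)$. Since $\sum_j\mathbb E|\psi(X^{(j)})|^2=kd$, the Cauchy–Schwarz inequality bounds its variance by $kd\sum_j\alpha_j^2/n$.

(b) Restricting the class cannot increase the minimax risk. Conversely, take a random $P$ as in Lemma 2, and redraw $X$ uniformly within its interval. This preserves the marginals and the equality of the ranking distributions. It replaces each $h_P$ by its interval averages, which converge to $h_P$ in $L^2$. The variance in Lemma 2 therefore converges to its original value. Taking the supremum over the random $P$ proves the claim. ∎

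## Appendix B: Proofs

For two independent observations, write

$$W(x,x')=\Pr(U>U'\mid X=x,\ X'=x').$$

The density of $(X^+,X^-)$ is $2W$. Two distributions thus have the same $C_2$ exactly when their functions $W$ agree almost everywhere.

### B.1 Proof of Lemma 1

Given its feature and its rank $u$, a specified observation is the $j$th smallest with probability $\binom{k-1}{j-1}u^{j-1}(1-u)^{k-j}$. Summing over the $k$ observations gives the density. The second claim follows because the Bernstein polynomials $\beta_1,\dots,\beta_k$ span the polynomials of degree less than $k$. ∎

### B.2 Proof of Lemma 2

Let $v$ be the stated supremum. A learner returns the same function $g$ for all distributions with a common $C_k$, and

$$\mathbb E\|g-h_P\|^2\ge\mathbb E\|h_P-\mathbb Eh_P\|^2 .$$

Hence $\mathcal M_k(F,\sigma)\ge v$.

Now fix a value of $C_k$ and finitely many distributions that produce it. The function $\mathbb E\|g-h_P\|^2$ is convex in $g$ and linear in the distribution of $P$. Apply the minimax theorem [7], with $g$ ranging over the compact convex hull of these $h_P$. It gives a $g$ within distance $\sqrt v$ of each of them.

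The closed balls of radius $\sqrt v$ around all $h_P$ with this $C_k$ therefore have the finite intersection property. They are weakly compact, so they have a common point. Let the learner return that point. ∎

### B.3 Proof of Lemma 3

For $\theta\in[0,1)$, define $P_\theta$ as follows. Draw $X$ uniformly. If it lies in the interval $I$ with left endpoint $a_I$, set

$$z=\left(\frac{X-a_I}{|I|}+\theta\right)\bmod1,\qquad U=u_I\pm\frac{z|I|}2,\qquad Y=Q(U),$$

using an independent fair sign. Given $X\in I$, the variable $z$ is uniform on $[0,1]$, so $U$ is uniform on $I$. Given $X$, the two possible targets differ by at most $2\sigma$. Thus $P_\theta\in\mathcal P(F,\sigma)$ and $h_{P_\theta}(X)=g_I(z)$.

If two features lie in different intervals, the one in the higher interval wins. If they lie in the same interval, their values of $z$ differ almost surely. The one with the larger $z$ wins exactly when its sign is positive, so $W=1/2$. Hence $C_2(P_\theta)$ does not depend on $\theta$.

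Finally, draw $\theta$ uniformly. For each fixed feature, $z$ is then uniform. Every function $g$ therefore satisfies

$$\sup_\theta\|g-h_{P_\theta}\|^2\ge\int_0^1\operatorname{Var}_\theta\big(h_{P_\theta}(x)\big)\,dx=\sum_I|I|\operatorname{Var}g_I(Z).\qquad∎$$

### B.4 Proof of Theorem 1

The upper bound is (1). For the lower bounds, put $r=Q-\pi^*$ and $B(s)=\int_0^sr$. Then $\|r\|^2=\mathcal E_2(F)$. Since $r$ is orthogonal to $1$ and $u$,

$$B(0)=B(1)=\int_0^1B=0 .$$

**Splitting at one point.** Let $V(s)$ be the bound of Lemma 3 for the partition into $[0,s]$ and $(s,1]$. Reflection in the midpoints of these two intervals is the single map $u\mapsto(s-u)\bmod1$.

The affine function $\pi^*$ adds only a constant to each $g_I$. Therefore $V(s)$ is the squared norm of

$$\tfrac12\big[r(u)+r((s-u)\bmod1)\big]$$

after its mean on each interval is removed. These means are $B(s)/s$ and $-B(s)/(1-s)$. Hence

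$$V(s)=\frac{\|r\|^2+\rho(s)}2-\frac{B(s)^2}{s(1-s)},\qquad \rho(s)=\int_0^1r(u)\,r((s-u)\bmod1)\,du.\tag{3}$$

Every weighted average of the $V(s)$ is a lower bound on $\mathcal M_2(F)$.

**Symmetric targets.** Let $r_n=\int_0^1r(u)e^{-2\pi inu}\,du$, so that $r_0=0$. The convolution formula and Parseval's identity give

$$\rho(s)=\sum_{n\ne0}r_n^2e^{2\pi ins},\qquad \|B\|^2=\sum_{n\ne0}\frac{|r_n|^2}{4\pi^2n^2}.$$

The first series converges absolutely. Also, $\int_0^1s(1-s)e^{2\pi ins}\,ds=-1/(2\pi^2n^2)$ for $n\ne0$. Averaging (3) against the probability density $6s(1-s)$ yields

$$\int_0^16s(1-s)V(s)\,ds=\frac{\|r\|^2}2-\frac3{2\pi^2}\sum_{n\ne0}\frac{r_n^2+|r_n|^2}{n^2}.$$

For a symmetric target, $r(1-u)=-r(u)$ almost everywhere. Every $r_n$ is then purely imaginary, so the sum vanishes. This proves $\mathcal M_2(F)\ge\mathcal E_2(F)/2$.

**General targets.** Expand $r=\sum_{j\ge2}a_jL_j$ in the orthonormal Legendre polynomials on $[0,1]$. Their differential equation $(s(1-s)L_j')'=-j(j+1)L_j$ implies

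$$\int_0^sL_j=-\frac{s(1-s)L_j'(s)}{j(j+1)},\qquad \int_0^1s(1-s)L_i'L_j'=j(j+1)\,\mathbf 1\{i=j\}.$$

It follows that

$$\int_0^1\frac{B(s)^2}{s(1-s)}\,ds\le\sum_{j\ge2}\frac{a_j^2}{j(j+1)}.$$

Indeed, equality holds for finite expansions, and Fatou's lemma gives the general case. This is the diagonalization used for the Anderson–Darling statistic [2]. Since $\int_0^1\rho=0$, equation (3) gives

$$\int_0^1V(s)\,ds\ge\sum_{j\ge2}\left(\frac12-\frac1{j(j+1)}\right)a_j^2.\tag{4}$$

Because $L_j(1-u)=(-1)^jL_j(u)$, Lemma 3 with the single interval $[0,1]$ gives the further lower bound $\sum_{j\text{ even}}a_j^2$. Give this bound weight $1/13$, and give (4) weight $12/13$. The coefficient of $a_2^2$ becomes

$$\frac1{13}+\frac{12}{13}\cdot\frac13=\frac5{13}.$$

For $j\ge3$, the coefficient of $a_j^2$ is at least $\frac{12}{13}\cdot\frac5{12}=\frac5{13}$. ∎

### B.5 Proof of Theorem 2

**Part (a).** Take $Q(u)=u+r(u)$, where

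$$r(u)=\tfrac1{40}\operatorname{sgn}\left(u-\tfrac12\right)(\cos4\pi u-\cos8\pi u).$$

The function $r$ is continuous and has Lipschitz constant at most $12\pi/40<1$, so $Q$ is strictly increasing. The target is symmetric because $r(1-u)=-r(u)$.

On each half of $[0,1]$, the function $r$ has mean zero and is invariant under reflection in the midpoint. Lemma 3 gives $\mathcal M_2(F)\ge\|r\|^2\ge\mathcal E_2(F)$, and (1) gives equality.

**Part (b).** Here

$$Q(u)=u+\mathbf 1\{u>1-\eta\}-\mathbf 1\{u\le\eta\}.$$

The function $Q(u)-u$ has mean zero, squared norm $2\eta$, and inner product $\eta(1-\eta)$ with $u-\frac12$. This gives the formula for $\mathcal E_2(F_\eta)$.

Define the probabilities of the top and bottom ranks by

$$t(x)=\Pr(U>1-\eta\mid X=x),\qquad b(x)=\Pr(U\le\eta\mid X=x).$$

Then $h_P=m+t-b$ and $\int t=\int b=\eta$. Let $P$ be random as in Lemma 2. For the rest of the proof, expectations and variances refer to this choice of $P$. The functions $W$ and $m$ are not random, so it suffices to show that

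$$\int\operatorname{Var}(t-b)\le\frac{\eta}{1-\eta}.$$

Let $(t_1,b_1)$ and $(t_2,b_2)$ come from two independent draws of $P$, and put

$$H(x)=\mathbb E\min(t_1(x),t_2(x))+\mathbb E\min(b_1(x),b_2(x)).$$

*The variances.* An observation with a top rank beats every observation without one. Thus, for $i=1,2$,

$$W(x,x')\ge t_i(x)(1-t_i(x'))\ge t_i(x)-t_i(x').$$

For $\delta=t_1-t_2$, it follows that almost everywhere

$$\delta(x)-\delta(x')\le W(x,x')+W(x',x)\le1 .$$

Hence $\operatorname{ess\,sup}\delta-\operatorname{ess\,inf}\delta\le1$. Since $\int\delta=0$, the positive and negative parts of $\delta$ have equal integrals. Therefore

$$\int\delta^2\le\frac12\int|\delta|=\eta-\int\min(t_1,t_2).$$

The same argument applies to $b$, using $W(x',x)\ge b_i(x)-b_i(x')$. Since $\operatorname{Var}t=\frac12\mathbb E\delta^2$, we obtain

$$\int(\operatorname{Var}t+\operatorname{Var}b)\le\eta-\frac12\int H.\tag{5}$$

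*The covariance.* Almost everywhere, we have $0<m<1$ and

$$(1-\eta)t_i\le m,\qquad (1-\eta)b_i\le1-m .$$

Hence $\min(t_1,t_2)\ge(1-\eta)t_1t_2/m$ and $\min(b_1,b_2)\ge(1-\eta)b_1b_2/(1-m)$. By independence and the Cauchy–Schwarz inequality,

$$\frac H{1-\eta}\ge\frac{(\mathbb Et)^2}m+\frac{(\mathbb Eb)^2}{1-m}\ge(\mathbb Et+\mathbb Eb)^2\ge4\,\mathbb Et\,\mathbb Eb\ge-4\operatorname{Cov}(t,b).$$

Combining this with (5) and $\int H\le2\eta$ gives

$$\int\operatorname{Var}(t-b)\le\eta+\frac{\eta}{2(1-\eta)}\int H\le\frac\eta{1-\eta}.$$

The last statement of the theorem follows by letting $\eta\to0$ and using Theorem 1 and part (a). ∎

### B.6 Proof of Theorem 3

**Upper bound.** Condition on $X=x$. Write $y=h_{\rm TT}(x)$, $\delta=y-h_P(x)$ and $\varepsilon=Y-h_P(x)$. By (2), $|\delta|\le\sigma$. By reflecting the target, we may assume $\delta\ge0$. Since $F(y)=m(x)$,

$$0=\mathbb E[F(Y)-F(y)]\le\bar p\,\mathbb E(\varepsilon-\delta)_+-p\,\mathbb E(\delta-\varepsilon)_+=(\bar p-p)\,\mathbb E(\varepsilon-\delta)_+-p\delta .$$

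On $[-\sigma,\sigma]$, convexity gives

$$(\varepsilon-\delta)_+\le\frac{(\sigma-\delta)(\varepsilon+\sigma)}{2\sigma}.$$

Thus $\mathbb E(\varepsilon-\delta)_+\le(\sigma-\delta)/2$. It follows that $2p\delta\le(\bar p-p)(\sigma-\delta)$, which rearranges to $\delta\le\kappa\sigma$.

**Lower bound.** Put $\mu=4\sigma p\bar p/(p+\bar p)\le1$. Partition $[0,1]$ into $\lfloor1/\mu\rfloor$ intervals of length $\mu$ and at most one shorter interval. Let $Q$ be continuous, with slope $1/p$ on the left half of each interval and slope $1/\bar p$ on the right half. The target density takes the values $p$ and $\bar p$, and $Q$ varies by at most $2\sigma$ on each interval.

On an interval of length $\mu$, we have $g_I(z)=Q(u_I)-\kappa\sigma z$. Its variance is $\kappa^2\sigma^2/12$. These intervals have total length at least $1/2$, so Lemma 3 proves the claim. ∎

### B.7 Proof of Theorem 4

Fix $P\in\mathcal P(F,\sigma)$ and condition on $X=x$. Write $h=h_P(x)$, $y=h_{\rm TT}(x)$ and $v=\operatorname{Var}(Y\mid X=x)\in[0,\sigma^2]$. By (2) and the uniform continuity of $f'$, Taylor's theorem gives

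$$0=\mathbb E[F(Y)-F(y)]=f(y)(h-y)+\tfrac12f'(y)\big(v+(h-y)^2\big)+o(\sigma^2).$$

This first shows that $h-y=O(\sigma^2)$, and then that

$$h=y-\frac{f'(y)}{2f(y)}\,v+o(\sigma^2).\tag{6}$$

The remainders are uniform in $P$ and in almost every $x$.

**Upper bound.** Since $|v-\sigma^2/2|\le\sigma^2/2$, the corrected predictor has error at most

$$\frac{\sigma^2}{4}\,\frac{|f'(y)|}{f(y)}+o(\sigma^2).$$

For uncorrected TT, the same bound holds with $\sigma^2/2$ in place of $\sigma^2/4$. By (2), $\mathbb E[(f'/f)^2(h_{\rm TT}(X))]$ tends to $\mathcal I(f)$ uniformly in $P$. Squaring and integrating proves the upper bounds.

**Lower bound.** Divide $\mathcal Y$ into $\lceil|\mathcal Y|/(2\sigma)\rceil$ equal intervals. Their common length is at most $2\sigma$ and is asymptotic to $2\sigma$. Apply Lemma 3 to their images $I$ under $F$.

On each $I$, we have $Q'=(1+o(1))\,2\sigma/|I|$, uniformly over the intervals. The conditional distribution with ranks $u_I\pm z|I|/2$ therefore has $y=Q(u_I)$ and $v=z^2\sigma^2+o(\sigma^2)$. Using (6) and $\operatorname{Var}(Z^2)=4/45$, we obtain

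$$\operatorname{Var}g_I(Z)=\frac{\sigma^4}{45}\left(\frac{f'(Q(u_I))}{f(Q(u_I))}\right)^2+o(\sigma^4).$$

Multiply by $|I|$ and sum. The resulting Riemann sum gives $\mathcal I(f)\sigma^4/45+o(\sigma^4)$. ∎

### B.8 Proof of Lemma 4

Write $T_tq(u)=q(u+t)$ and $\Delta_t=T_t-1$, and let

$$\omega(\delta)=\sup_{0<t\le\delta}\|\Delta_t^kq\|_{L^2[0,\,1-kt]},$$

where the norm over an empty interval is zero. We use two classical facts [6, Chapters 2 and 6]. First, $\omega(n\delta)\le n^k\omega(\delta)$ for positive integers $n$. Second, Whitney's inequality states that

$$\min_{\deg\pi<k}\|q-\pi\|\le K_k\,\omega(1),$$

with a constant $K_k$ that depends only on $k$.

**Step 1: words and their ranking distributions.** A *word* $v$ of length $\lambda$ measurably assigns a probability distribution $v(u)$ on the feature space to each $u\in[0,\lambda)$. Put $S_0(v)=1$ and

$$S_j(v)=\int_{0\le u_1<\dots<u_j<\lambda}v(u_1)\otimes\dots\otimes v(u_j)\,du_1\cdots du_j .$$

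A word of length one defines a joint distribution: draw $U$ uniformly, and then draw $X$ from $v(U)$. Its feature marginal is $S_1(v)$, and its ranking distribution of size $j$ is $j!\,S_j(v)$. When $S_1(v)$ is uniform, write $h_v(x)=\mathbb E[q(U)\mid X=x]$.

Splitting the integral gives Chen's identity for concatenation:

$$S_j(vw)=\sum_{a+b=j}S_a(v)\otimes S_b(w).\tag{7}$$

Write $v\equiv_iw$ if $S_j(v)=S_j(w)$ for all $j\le i$. This relation is preserved by concatenation and by reversal. Moreover, for every word $z$,

$$v\equiv_iw\quad\Longrightarrow\quad vzw\equiv_{i+1}wzv.\tag{8}$$

To see this, expand $S_j(vzw)$ by (7) for $j\le i+1$. Terms in which both $v$ and $w$ have index at most $i$ are unchanged when the two words are exchanged. The only other terms are $S_{i+1}(v)$ and $S_{i+1}(w)$, and their sum is also unchanged.

Let $\Gamma$ be the supremum of $\|h_v-h_w\|^2$ over words $v\equiv_kw$ of length one with uniform feature marginal. It is at most $4\|q\|^2$. By reversal, it is unchanged when $q(u)$ is replaced by $q(1-u)$.

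**Step 2: hiding a mixed difference.** Set $\ell=3^{-k}/2$. Call a word *blank* if it assigns the uniform distribution to every point. Let $v_0$ be the word of length $\ell$ for which $v_0(u)$ is the point mass at $u/\ell$. Let $w_0$ be the blank word of length $\ell$. Then $v_0\equiv_1w_0$.

Choose numbers $\tau\ge0$ and $t_1,\dots,t_{k-1}$, and write $\lambda_i=\ell+t_1+\dots+t_i$. Call the choice *admissible* if

$$t_i\ge\lambda_{i-1}\quad\text{for all }i,\qquad \tau+\lambda_{k-1}\le1 .$$

Let $z_i$ be the blank word of length $t_i-\lambda_{i-1}$, and define

$$v_i=v_{i-1}z_iw_{i-1},\qquad w_i=w_{i-1}z_iv_{i-1}.$$

These words have length $\lambda_i$, and (8) gives $v_{k-1}\equiv_kw_{k-1}$. Add a blank word of length $\tau$ on the left of both, and another on the right to reach length one. Call the results $v$ and $w$. Each piece contributes a multiple of the uniform distribution to $S_1$, so both have uniform feature marginal.

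A copy of $v_0$ starting at $a$ contributes $\ell q(a+\ell x)$ to the conditional expectation at $x$. A blank piece contributes a constant. At stage $i$, the signed sum over copies of $v_0$ is acted on by $1-T_{t_i}$. Consequently,

$$h_v(x)-h_w(x)=(-1)^{k-1}\ell\,\big(D(\tau+\ell x)-D_0\big),\qquad D=\Delta_{t_1}\cdots\Delta_{t_{k-1}}q,$$

for some constant $D_0$. Thus $\int_\tau^{\tau+\ell}(D-D_0)^2\le\Gamma/\ell$. For $0<t\le\ell/2$, the triangle inequality gives

$$\|\Delta_t\Delta_{t_1}\cdots\Delta_{t_{k-1}}q\|^2_{L^2[\tau,\,\tau+\ell/2]}\le\frac{4\Gamma}{\ell}.\tag{9}$$

**Step 3: passing to equal steps.** Fix $0<t\le\ell/2$ and $0\le\tau_0\le1/2$. Put $a_i=3^i\ell$. Apply the identity

$$\Delta_t=\Delta_{a_i+t}-T_t\Delta_{a_i}$$

once for each $i=1,\dots,k-1$. This writes $\Delta_t^k$ as a sum of $2^{k-1}$ terms

$$\pm T_{jt}\,\Delta_t\Delta_{t_1}\cdots\Delta_{t_{k-1}},$$

where $t_i\in\{a_i,a_i+t\}$ and $j$ counts the indices with $t_i=a_i$.

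Each of these choices is admissible with $\tau=\tau_0+jt$. Indeed,

$$\lambda_{i-1}\le\frac{3^i+i-2}2\,\ell\le a_i\le t_i,$$

and

$$\tau+\lambda_{k-1}=\tau_0+\ell+\sum_{i<k}(a_i+t)\le\tau_0+3^k\ell\le1 .$$

By (9) and the triangle inequality,

$$\|\Delta_t^kq\|^2_{L^2[\tau_0,\,\tau_0+\ell/2]}\le\frac{4^k\Gamma}{\ell}.$$

Cover $[0,1/2]$ by $1/\ell$ such intervals. The squared norm on $[0,1/2]$ is then at most $4^k\Gamma/\ell^2$. Applying this to $q(1-u)$ gives the same bound on $[1/2,1-kt]$. Hence $\omega(\ell/2)^2\le2\cdot4^k\Gamma/\ell^2$.

Since $2/\ell$ is an integer, the two classical facts yield

$$\min_{\deg\pi<k}\|q-\pi\|^2\le K_k^2\left(\frac2\ell\right)^{2k}\frac{2\cdot4^k}{\ell^2}\,\Gamma .$$

Define $c_k$ so that the right-hand side equals $\Gamma/(8c_k)$. Any pair in the definition of $\Gamma$ with $\|h_v-h_w\|^2\ge\Gamma/2$ proves the lemma. ∎

### B.9 Proofs of Theorem 5 and Corollary 1

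**Lower bounds.** Take finitely many disjoint target intervals $J$ of length at most $\sigma$. For $\sigma=\infty$, take the single interval $J=\mathbb R$. The sets $I_J=\{u:Q(u)\in J\}$ are disjoint intervals, and we discard those of length zero.

On each $I_J$, apply Lemma 4 to the restriction of $Q$, rescaling both rank and feature to $I_J$. Outside these intervals, put $X=U$. Concatenation gives two joint distributions $P_1,P_2$ with the required marginals. By (7), $C_k(P_1)=C_k(P_2)$.

If $X\in I_J$, then $Y\in J$. For all other features, $Y$ is determined by $X$. Both distributions therefore lie in $\mathcal P(F,\sigma)$. Rescaling multiplies both sides of the inequality in Lemma 4 by $|I_J|$, so Lemma 2 gives

$$\mathcal M_k(F,\sigma)\ge\tfrac14\|h_{P_1}-h_{P_2}\|^2\ge c_k\sum_Je_k(J).$$

Taking the supremum over the intervals proves both lower bounds.

**Upper bounds.** The first is (1). For the second, let $J_i=[(i-2)\sigma,(i+3)\sigma)$ for $i\in\mathbb Z$, and let $\pi_i$ attain $e_k(J_i)$. At a feature $x$, set $i(x)=\lfloor h_{\rm TT}(x)/\sigma\rfloor$ and predict

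$$\mathbb E[\pi_{i(x)}(U)\mid X=x].$$

By Lemma 1, this predictor depends only on $C_k(P)$. By (2), $Y\in J_{i(X)}$ almost surely. Jensen's inequality bounds the excess risk by

$$\mathbb E\big(Y-\pi_{i(X)}(U)\big)^2\le\sum_ie_k(J_i)\le5\,\mathcal E_k(F,5\sigma).$$

The last step holds because the intervals in each residue class modulo five are disjoint. This proves Theorem 5.

**Corollary 1.** Identifiability is equivalent to $\mathcal M_k(F)=0$. By Theorem 5, this holds exactly when $\mathcal E_k(F)=0$.

Under the smoothness assumption, $Q'$ is bounded above and away from zero. Lengths of corresponding rank and target intervals are therefore comparable. Taylor's theorem gives $e_k(J)=O(|I_J|^{2k+1})$, and summing yields $\mathcal E_k(F,\sigma)=O(\sigma^{2k})$.

For the reverse bound, choose a rank interval on which $|Q^{(k)}|\ge a>0$. Let $I$ be any subinterval, and put $t=|I|/(2k)$. Then $|\Delta_t^kQ|\ge at^k$ on the left half of $I$. Since $\Delta_t^k$ annihilates every polynomial $\pi$ of degree less than $k$,

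$$4^k\int_I(Q-\pi)^2\ge\frac{|I|}2\,a^2t^{2k}.$$

Sum this over order $1/\sigma$ disjoint subintervals with lengths of order $\sigma$, chosen so that their images under $Q$ have length at most $\sigma$. This gives $\mathcal E_k(F,\sigma)=\Omega(\sigma^{2k})$, and Theorem 5 completes the proof. ∎
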